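\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A short proof of the conic characterization\\ of projective self-concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
By a theorem of Hildebrand, a function on a convex domain is projectively self-concordant with parameter $\frac{\nu-2}{\sqrt{\nu-1}}$ precisely when the associated logarithmically homogeneous function of degree $\nu$ on the cone over the domain is self-concordant. The known proof rests on explicit factorizations in a two-parameter family of polynomials of degree six. We give a proof which needs no such polynomials and yields both implications at once. On a plane through the origin, and in suitable linear coordinates, a logarithmically homogeneous function with positive definite Hessian has at a given point the same first three derivatives as $-\nu p\log y_1 - \nu q\log y_2$, where $p+q = 1$. Each of the two self-concordance conditions then says that both coefficients $\nu p,\nu q$ are at least 1.
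\end{abstract}

\section{Introduction}

The complexity theory of interior-point methods is built on an inequality between the second and the third derivative of a barrier, due to Nesterov and Nemirovski \cite{NesNem94}. The behaviour of the barrier near the boundary plays no role in this note, so we state only the local conditions.

\begin{definition} \label{def:affine}
A $C^3$ function $F$ on an open convex set is \emph{affinely self-concordant} if at each point $z$ of this set
\begin{itemize}
\item[(A1)] $F''(z) \succ 0$,
\item[(A2)] $|F'''(z)[h,h,h]| \leq 2(F''(z)[h,h])^{3/2}$ for every vector $h$.
\end{itemize}
\end{definition}

Barriers on cones are in addition \emph{logarithmically homogeneous} of some degree $\nu$, that is, $F(\tau z) = F(z) - \nu\log\tau$ for $\tau > 0$. Such a function is determined by its values on an affine section which meets every ray of the cone. Hildebrand \cite{Hildebrand22} found the condition on the section which corresponds to self-concordance on the cone.

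\begin{definition} \label{def:projective}
Let $f$ be a $C^3$ function on an open convex set $D \subset \mathbb R^n$, $n \geq 1$. Its \emph{affine metric} $G$ and its \emph{cubic form} $C$ are given by
\begin{align*}
G(x)[v,v] &= f''(x)[v,v] - (f'(x)[v])^2, \\
C(x)[v,v,v] &= f'''(x)[v,v,v] - 6f''(x)[v,v]f'(x)[v] + 4(f'(x)[v])^3.
\end{align*}
The function $f$ is \emph{projectively self-concordant} with parameter $\gamma \geq 0$ if at each point $x \in D$
\begin{itemize}
\item[(P1)] $G(x) \succ 0$,
\item[(P2)] $|C(x)[v,v,v]| \leq 2\gamma(G(x)[v,v])^{3/2}$ for every vector $v$.
\end{itemize}
\end{definition}

The main theorem of \cite{Hildebrand22} links the two notions. It is Theorem 2 in the journal version and Theorem 1.5 in the arXiv version, to which all further references are made.

\begin{theorem}[Hildebrand] \label{thm:cone}
Let $f$ be a $C^3$ function on an open convex set $D \subset \mathbb R^n$, and let $\nu \geq 2$ be real. On the cone $K = \{ (t,x) \mid t > 0,\ t^{-1}x \in D \}$ put
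\[ F(t,x) = \nu\left(-\log t + f(t^{-1}x)\right).
\]
Then $F$ satisfies \textup{(A1), (A2)} on $K$ if and only if $f$ satisfies \textup{(P1), (P2)} on $D$ with $\gamma = \frac{\nu-2}{\sqrt{\nu-1}}$.
\end{theorem}

The theorem has recently served to determine the optimal barrier parameter of the power cone \cite{ZhangFuDai26} and to bound the parameter of general cones from below \cite{PirauHildebrand26}. Both papers quote it from \cite{Hildebrand22}, and we know of no proof other than the original one.

That proof restricts $F$ to planes through the origin and turns (A2) into the nonnegativity of the polynomial
\begin{equation} \label{sextic}
4(\nu - 1)w^6 + 12(\nu - 2)w^4 + 4\mu w^3 + 12(\nu - 3)w^2 + 12\mu w + 4\nu - \mu^2
\end{equation}
in the real variable $w$, where $\mu = C[v,v,v]/G[v,v]^{3/2}$. For one implication the polynomial is evaluated at $w = \pm(\nu-1)^{-1/2}$ and the results are factored. For the other it is written, at $\mu = \pm2\gamma$, as a square times a sum of nonnegative quartics, and concavity in $\mu$ covers the intermediate values.

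We keep the restriction to planes and the elementary equivalence of (A1) and (P1), and replace the analysis of \eqref{sextic} by one observation: $G$ and $C/2$ have the form of a variance and a third central moment. These can be realized by a random variable with only two values, and then $F$ becomes, to third order on the plane, a weighted logarithmic barrier of a quadrant. For such a barrier self-concordance can be read off from the two weights.

The ingredients have a history. Matching three moments by two atoms is Gaussian quadrature with two nodes \cite[Section 3.4]{Szego75}. Derivatives of particular barriers have often been expressed through moments, see \cite{NesNem94,LeeYue21} for the universal barrier, \cite{BubeckEldan19} for the entropic barrier, and \cite[Section 7]{CoeyKapelevichVielma21} for the root-determinant cone. The barrier of a hyperbolic polynomial splits along lines exactly into logarithms of affine functions, which underlies G\"uler's proof of its self-concordance \cite{Guler97}. Closest to our argument is \cite[Corollary 3.2]{Hildebrand22}, where sums of two logarithms with the fixed weights $\frac1\nu,\frac{\nu-1}{\nu}$ appear, after the theorem has been proven, as the extremal solutions of (P2) on an interval. Our step is to let the weights vary, so that such a sum matches an arbitrary $f$ obeying (P1) to third order along a line. None of these results is assumed below.

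Section \ref{sec:proof} contains the complete proof of Theorem \ref{thm:cone}. In Section \ref{sec:examples} we use it to explain the constants in the theorem and in its original proof. In Section \ref{sec:outlook} we comment on the scope of the argument.

\section{Conic extension and the barrier of the quadrant} \label{sec:proof}

\emph{Proof} (of Theorem \ref{thm:cone}):
By logarithmic homogeneity, $F''(z)[h,h]$ and $F'''(z)[h,h,h]$ do not change when $z$ and $h$ are multiplied by the same $\tau > 0$. Hence (A1), (A2) need to be tested only at the points $z = (1,x)$, $x \in D$. Every vector $h$ lies in a plane spanned by $(1,x)$ and some $(0,v)$ with $v \not= 0$. So let us fix $x \in D$ and $v \not= 0$, write $G,C$ for the numbers $G(x)[v,v]$, $C(x)[v,v,v]$, and consider the restriction
\[ \Phi(t,s) = F(t,tx+sv) = \nu\left(-\log t + f\left(x + \tfrac{s}{t}v\right)\right)
\]
of $F$ to this plane. It suffices to show that $\Phi$ satisfies (A1), (A2) at the point $(1,0)$ if and only if $G > 0$ and $|C| \leq 2\gamma G^{3/2}$.

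Put $m_1 = f'(x)[v]$, $m_2 = f''(x)[v,v]$, $m_3 = \frac12f'''(x)[v,v,v]$. Then
\begin{equation} \label{moments}
G = m_2 - m_1^2, \qquad C/2 = m_3 - 3m_2m_1 + 2m_1^3.
\end{equation}
These are the formulas for the variance and the third central moment of a random variable with moments $m_1,m_2,m_3$. The matrix $\Phi''(1,0) = \nu\left(\begin{smallmatrix} 1 & -m_1 \\ -m_1 & m_2 \end{smallmatrix}\right)$ is positive definite if and only if $G > 0$. This settles (A1), and from now on we assume $G > 0$.

\medskip

\emph{A random variable with two values.} For $p \in (0,1)$ and $q = 1-p$, let $Z$ take the values $\sqrt{q/p}$ and $-\sqrt{p/q}$ with probabilities $p$ and $q$. It has mean 0, variance 1, and third moment
\[ S(p) = \frac{q^2-p^2}{\sqrt{pq}} = \frac{q-p}{\sqrt{pq}} = \sqrt{\frac qp} - \sqrt{\frac pq}.
\]
The function $S$ is a decreasing bijection from $(0,1)$ onto $\mathbb R$, with $S(\frac1\nu) = \gamma$ and $S(1-\frac1\nu) = -\gamma$. Choose $p$ such that $S(p) = C/(2G^{3/2})$. Then
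\begin{equation} \label{weights}
|C| \leq 2\gamma G^{3/2} \qquad \Longleftrightarrow \qquad \nu p \geq 1 \ \text{ and } \ \nu q \geq 1.
\end{equation}
The variable $m_1 + \sqrt{G}\,Z$ takes two distinct values $a,b$ with probabilities $p,q$. Its mean is $m_1$, its variance $G$, and its third central moment $C/2$. By \eqref{moments} its first three moments are therefore
\[ pa^k + qb^k = m_k, \qquad k = 1,2,3.
\]

\medskip

\emph{The quadrant.} Taylor's formula and the series of the logarithm now give, as $r \to 0$,
\begin{align*}
f(x+rv) - f(x) &= m_1r + \tfrac12m_2r^2 + \tfrac13m_3r^3 + o(|r|^3) \\
&= -p\log(1-ar) - q\log(1-br) + o(|r|^3).
\end{align*}
Insert $r = s/t$. Since $p+q = 1$, the term $-\log t$ is absorbed, and as $(t,s) \to (1,0)$ we get
\[ \Phi(t,s) = \nu f(x) - \nu p\log(t-as) - \nu q\log(t-bs) + o(|s|^3).
\]
The remainder does not contribute to the derivatives of order at most three at $(1,0)$. As $a \not= b$, we may use $y_1 = t-as$, $y_2 = t-bs$ as linear coordinates, in which our point is $y = (1,1)$. For a vector with components $h_1,h_2$ in these coordinates, (A2) reads
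\begin{equation} \label{diagonal}
|\nu p\,h_1^3 + \nu q\,h_2^3| \leq \|h\|^3, \qquad \text{where } \|h\|^2 = \nu p\,h_1^2 + \nu q\,h_2^2.
\end{equation}
On the two coordinate vectors this says that $\nu p \geq 1$ and $\nu q \geq 1$. Conversely, these two inequalities imply $\max_i|h_i| \leq \|h\|$ and hence \eqref{diagonal} for all $h$, because its left-hand side is at most $\max_i|h_i|\cdot\|h\|^2$. Thus (A2) at $(1,0)$ is also equivalent to the right-hand side of \eqref{weights}, and the theorem follows.
\qed

\section{Consequences and examples} \label{sec:examples}

The weights $p,q$ account for several features of the theorem. We keep the notation of the proof.

\medskip

\emph{The bound $\nu \geq 2$:} Neither the choice of $p,q$ nor the analysis of \eqref{diagonal} requires more than $\nu > 0$. If $D$ is non-empty and $F$ satisfies (A1), (A2), we thus obtain $\nu = \nu p + \nu q \geq 2$. This known bound is derived in \cite[Lemma 7.1]{Hildebrand22} by two further evaluations of \eqref{sextic}.

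\medskip

\emph{Extremal directions:} Suppose that $p \leq q$. Then $\max_i|h_i| \leq (\nu p)^{-1/2}\|h\|$, and therefore
\[ \max_{h \not= 0} \frac{|\Phi'''(1,0)[h,h,h]|}{2(\Phi''(1,0)[h,h])^{3/2}} = \frac{1}{\sqrt{\nu p}},
\]
with the maximum attained along the edge $y_2 = 0$ of the quadrant. The variable $w$ in \eqref{sextic} labels the direction $(t,s) = (m_1 + w\sqrt{G},1)$, so this edge corresponds to $w = -\sqrt{p/q}$. In the critical case $p = \frac1\nu$ we get $w = -(\nu-1)^{-1/2}$, and exchanging the roles of $p$ and $q$ reverses the sign. These are the two test points of the original proof.

\medskip

\emph{Polyhedral barriers:} Let $\xi_1,\dots,\xi_N$ be real numbers, not all equal, and consider $f(x) = -\frac1N\sum_i\log(1-\xi_ix)$ on a small interval around $0$. For $\nu = N$ we have $F(t,x) = -\sum_i\log(t-\xi_ix)$, which satisfies (A1), (A2). At $x = 0$, $v = 1$ we find $m_k = \frac1N\sum_i\xi_i^k$. Condition (P2) then says that the skewness of $N$ numbers is at most $\frac{N-2}{\sqrt{N-1}}$ in absolute value. For integer $\nu$ the parameter $\gamma$ is hence the constant in this classical inequality of Wilkins \cite{Wilkins44}.

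\section{Outlook} \label{sec:outlook}

The proof identifies projective self-concordance as a bound on the skewness of a two-point distribution, and affine self-concordance on the cone as the requirement that neither point have mass below $\frac1\nu$. It is pointwise and does not use the convexity of $D$.

The quadrant depends on the point and on the plane, and in general the quadrants at one point cannot be assembled into an orthant. Indeed, if a self-concordant $F$ has the same first three derivatives at some point as $-\sum_{i=1}^{n+1}\nu p_i\log y_i$, where the $y_i$ are linear coordinates and $\sum_i p_i = 1$, then testing (A2) on the coordinate vectors gives $\nu \geq n+1$. The standard barrier of the Lorentz cone, however, has $\nu = 2$ for every $n$. The restriction to planes is thus essential for the normal form, and it costs nothing in the theorem because (A2) involves only one direction at a time.

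\end{document}
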